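# A sharp bandwidth threshold for maximum likelihood curve estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the error density is unknown, a regression curve can be fitted by maximizing a likelihood built from a kernel density estimate of its own residuals. We ask how small the bandwidth of that density estimate may be. We treat series fits with $p\asymp n^{\alpha}$ coefficients, $1/3<\alpha<1$, leverages of order $p/n$ and small approximation error. The errors are smooth and light-tailed, the kernel is smooth with Fourier transform in $[0,1]$, and a regularized likelihood is maximized in a shrinking band about the least squares fit. The answer is a sharp threshold, an explicit multiple of the standard error of the fit. The multiple depends only on the kernel and is about 1.108 for the Gaussian kernel. Above the threshold the estimator is efficient in mean square. At any fixed fraction of the threshold it is inefficient, and the Fisher information is overestimated. A fixed number of alternating steps from least squares is efficient on both sides. The results are applied to partial linear models.

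*Key words and phrases:* Adaptive estimation; Gaussian comparison; profile likelihood; residual density; series estimator.

## 1 Introduction

Consider the regression model

$$Y_i=g(X_i)+\varepsilon_i,\qquad i=1,\ldots,n, \tag{1.1}$$

where the design is fixed and the errors are independent with unknown density $f$. The paper *Maximum likelihood curve estimation* (MLCE below) alternates between a kernel estimate of $f$, with bandwidth $\hbar$, and a local likelihood estimate of $g$, with bandwidth $h$. It views the result as a maximum profile likelihood estimator, and its efficiency theorem assumes $nh\hbar^5/(\log n)^2\to\infty$.

The construction contains a feedback loop. A chance ripple in the density estimate attracts residuals to its peaks, and the next density estimate shows a larger ripple. It is natural to ask at what bandwidth the likelihood begins to prefer such ripples to an efficient fit.

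Adaptation to an unknown error density goes back to Stone (1975) and Bickel (1982). Kernel likelihoods for a fixed number of parameters are studied by Yuan and De Gooijer (2007) and Liu and Mu (2026), and Linton and Xiao (2001) describe the second-order effect of the bandwidth on adaptive estimators. Feng et al. (2024) learn a convex loss from the residuals. Linton and Xiao (2007) and Young, Shah and Samworth (2026) construct adaptive curve estimators. These works give sufficient conditions for their procedures to succeed.

Closest to our question is Mammen (1996), who shows that in large linear models the residuals are biased towards the density used to fit them. That density is fixed in advance. A related effect, in which noise aligned to a template comes to resemble the template, is analysed by Balanov, Huleihel and Bendory (2024). To our knowledge, the point at which an estimated density begins to reinforce itself in regression has not been located, even in order of magnitude.

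We locate it, with the exact constant, for the regularized series version of the profile likelihood defined in Section 2. With $p\asymp n^\alpha$ coefficients, $1/3<\alpha<1$, Fisher information $\tau$, and under the conditions of Appendix A, the threshold is

$$\hbar=c_{\mathcal K}\sqrt{\frac{p}{n\tau}},$$

where $c_{\mathcal K}$ depends only on the kernel. Section 3 states this result and its consequences for the estimated information and for the alternating algorithm. Section 4 treats partial linear models. The proofs are in the appendices.

## 2 Estimation

Write $g$, $Y$ and $\varepsilon$ for the vectors with entries $g(X_i)$, $Y_i$ and $\varepsilon_i$. The mean $\bar g$ of the $g(X_i)$ is not identified. We therefore fit $g-\bar g\mathbf 1$ from a $p$-dimensional subspace $V\subset\mathbb R^n$ orthogonal to $\mathbf 1$, such as a centred space of splines or step functions. Let $P$ be the orthogonal projection onto $V$, and let $b=g-\bar g\mathbf 1-Pg$ be the approximation error.

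For a kernel $\mathcal K$, put $\mathcal K_\hbar(y)=\mathcal K(y/\hbar)/\hbar$. A fit $\theta\in V$ gives the density estimate

$$f_\theta(y)=\frac1n\sum_{i=1}^n\mathcal K_\hbar(y-Y_i+\theta_i). \tag{2.1}$$

The estimated likelihood and the profile likelihood are

$$l(\theta\mid\theta^*)=\sum_{i=1}^n\log\{f_{\theta^*}(Y_i-\theta_i)+\delta\},\qquad l(\theta)=l(\theta\mid\theta), \tag{2.2}$$

with $\log x=-\infty$ for $x\le0$. The constant $\delta\to0$ guards against small densities, much as in Schick (1993). The estimator $\widehat g$ maximizes $l(\theta)$ over the band

$$\Theta=\{\theta\in V:\ \|\theta-PY\|_\infty\le r\}.$$

Here $r$ exceeds $(p/n)^{1/2}$ by a power of $\log n$, so the band is much wider than the stochastic error of the least squares fit $PY$. Ties are broken measurably, in such a way that $\widehat g-PY$ depends only on $Y-PY$.

The corresponding alternating algorithm is as follows.

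- **Step 0.** Set $g^{(0)}=PY$.
- **Step $k$.** Let $g^{(k)}$ maximize $l(\theta\mid g^{(k-1)})$ over $\theta\in\Theta$.

**Remark 1.** MLCE uses a moving local linear fit, with neither $\delta$ nor a band. Our theorems concern the versions just defined.

**Remark 2.** Under our conditions, omitting the $i$th observation from the density estimate in the $i$th term of (2.2) changes $l$ by $o_p(p)$ uniformly on $\Theta$. The proofs allow such an error. The leave-one-out likelihood therefore has the same threshold.

## 3 Large sample properties

Conditions 1–4 of Appendix A require a smooth kernel whose Fourier transform $\widehat{\mathcal K}$ lies in $[0,1]$, and a smooth positive $f$ with exponential tails. They also require $\max_iP_{ii}\le C_0p/n$, and an approximation error of order at most $(p/n)^{1/2}$ up to logarithms. Finally, $\hbar\to0$ and $p\hbar\to\infty$ at polynomial rates.

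Let $\psi=f'/f$ and $\tau=E\psi^2(\varepsilon_1)$. The benchmark is

$$\widetilde g=Pg-\tau^{-1}P\psi(\varepsilon),$$

the linear approximation to the maximum likelihood estimator with $f$ and $\bar g$ known. Its root mean squared stochastic error per observation is $\sigma_n=\{p/(n\tau)\}^{1/2}$. Since $\|\theta-(g-\bar g\mathbf 1)\|^2=\|\theta-Pg\|^2+\|b\|^2$, we measure a fit by

$$\Lambda(\theta)=\frac{\|\theta-Pg\|^2}{n\sigma_n^2}.$$

Then $\Lambda(\widetilde g)\to1$ in probability, and we call an estimator efficient if it has the same property. Define

$$M(\omega)=2\widehat{\mathcal K}(\omega)-\widehat{\mathcal K}(\omega)^2,\qquad c_{\mathcal K}=\max_{\omega>0}\ \omega\sqrt{M(\omega)}, \tag{3.1}$$

$$e(\rho)=\sup_{\omega>0,\ M(\omega)>0}\ \frac{2\rho^2}{\omega^2}\Big\{1-\frac{\rho}{\omega\sqrt{M(\omega)}}\Big\}. \tag{3.2}$$

Thus $e(\rho)>0$ exactly when $\rho<c_{\mathcal K}$. Also $e(\rho)\le8/27$, and $e(\rho)\to8/27$ as $\rho\to0$.

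**Theorem 1** *Assume Conditions 1–4 of Appendix A, with $\hbar/\sigma_n\to\rho\in(0,\infty]$.*

*(a) If $\rho>c_{\mathcal K}$, then $\|\widehat g-\widetilde g\|^2=o_p(p)$ and $\Lambda(\widehat g)\to1$ in probability.*

*(b) If $\rho<c_{\mathcal K}$, then $\Lambda(\widehat g)\ge1+e(\rho)/C_0-o_p(1)$.*

Finite values of $\rho$ are compatible with the conditions whenever $p\asymp n^\alpha$ and $1/3<\alpha<1$. In that case $n\hbar^3\to\infty$, so the same bandwidth would estimate $f'$ consistently from the true errors. The failure in (b) comes from fitting the curve to the density estimate.

For the Gaussian kernel, $c_{\mathcal K}^2=\max_{x>0}x(2e^{-x/2}-e^{-x})$, which gives $c_{\mathcal K}\approx1.108$. Moreover $e(1)>0.08$ and $e(1/2)>0.27$. Step functions on cells of equal size have $C_0=1$. For them, the choice $\hbar=\sigma_n/2$ asymptotically adds at least 27% to the squared stochastic error.

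Standard errors are commonly based on the estimated information

$$\widehat\tau(\theta)=\int\frac{f_\theta'(y)^2}{f_\theta(y)+\delta}\,dy.$$

**Theorem 2** *Under the conditions of Theorem 1, $\widehat\tau(\widehat g)\to\tau$ in probability if $\rho>c_{\mathcal K}$. If $\rho<c_{\mathcal K}$, then*

$$\widehat\tau(\widehat g)/\tau\ \ge\ 1+e(\rho)/(4C_0)-o_p(1).$$

Below the threshold, the reported variance is thus smaller than the efficient one while the actual error is larger. Steigerwald (1992) observed downward-biased standard errors for adaptive estimators in simulations. The next theorem shows that stopping early avoids both effects.

**Theorem 3** *Under the conditions of Theorem 1, for every $\rho\in(0,\infty]$ and every fixed $k\ge1$, we have $\|g^{(k)}-\widetilde g\|^2=o_p(p)$. Moreover $\Lambda(g^{(k)})\to1$ and $\widehat\tau(g^{(k)})\to\tau$ in probability.*

**Remark 3.** The main step is Lemma 4. Moving the residuals a root mean square distance $d$ in an arbitrary direction can change the average of a function $a$ by about $d(\int fa'^2)^{1/2}$. The lemma shows that a move from $\widetilde g$ within $V$ achieves at most $(p/n)^{1/2}$ times this. It holds even when $d$ is comparable to the wavelength of $a$, where Taylor expansion fails. A ripple of frequency $\omega/\hbar$ can then gain at most $pM(\omega)\omega^2d^2/(2\hbar^2)$ in log likelihood, while the move costs $n\tau d^2/2$. Equating the two gives (3.1).

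**Remark 4.** We do not settle the case $\rho=c_{\mathcal K}$, the exact loss below the threshold, or the behaviour of $g^{(k)}$ when the algorithm is run to convergence. Efficiency here refers to the whole fitted curve and not to each linear functional separately.

## 4 Applications to partial linear models

Suppose that

$$Y_i=g(X_i)+Z_i^\top\gamma+\varepsilon_i,\qquad X_i=i/n, \tag{4.1}$$

where $Z_i$ has fixed dimension and may be absent. Fit a separate line on each cell of width $h$, together with the linear term. Let $V$ be the resulting centred space, and let $\Lambda$ refer to the full regression vector. Then $p\sim2/h$.

**Corollary 1** *Assume the conditions of Appendix B, which include $g\in C^2[0,1]$, $h\asymp n^{-\alpha}$ with $1/5\le\alpha<1$, and $n^\eta h\le\hbar\le n^{-\eta}$ for some $\eta>0$. Suppose that $nh\hbar^2\tau\to L\in(0,\infty]$. The maximum profile likelihood fit is efficient if $L>2c_{\mathcal K}^2$ and inefficient if $L<2c_{\mathcal K}^2$. Theorems 2 and 3 hold with $\rho=(L/2)^{1/2}$.*

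Finite $L$ is possible when $\alpha>1/3$. The quantity that decides efficiency is then $nh\hbar^2$, and it need not tend to infinity.

## References

Balanov, A., Huleihel, W. and Bendory, T. (2024). Einstein from noise: statistical analysis. arXiv:2407.05277.

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.*, **10**, 647–671.

Chatterjee, S. (2005a). A simple invariance theorem. arXiv:math/0508213.

Chatterjee, S. (2005b). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*, **1**, 290–330.

Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Hájek, J. (1970). A characterization of limiting distributions of regular estimates. *Z. Wahrsch. Verw. Gebiete*, **14**, 323–330.

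Linton, O. and Xiao, Z. (2001). Second-order approximation for adaptive regression estimators. *Econometric Theory*, **17**, 984–1024.

Linton, O. and Xiao, Z. (2007). A nonparametric regression estimator that adapts to error distribution of unknown form. *Econometric Theory*, **23**, 371–413.

Liu, Z. and Mu, B. (2026). Asymptotically efficient finite impulse response system identification without noise knowledge. arXiv:2611.34039.

Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. *Ann. Statist.*, **24**, 307–335.

Massart, P. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.*, **28**, 863–884.

MLCE. *Maximum likelihood curve estimation*. Manuscript.

Schick, A. (1993). On efficient estimation in regression models. *Ann. Statist.*, **21**, 1486–1521.

Steigerwald, D. G. (1992). On the finite sample behavior of adaptive estimators. *J. Econometrics*, **54**, 371–400.

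Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.*, **3**, 267–284.

Vitale, R. A. (2000). Some comparisons for Gaussian processes. *Proc. Amer. Math. Soc.*, **128**, 3043–3046.

Young, E. H., Shah, R. D. and Samworth, R. J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.

Yuan, A. and De Gooijer, J. G. (2007). Semiparametric regression with kernel error model. *Scand. J. Statist.*, **34**, 841–869.

## Appendix A: Conditions and Proofs of Theorems 1 to 3

Put $s=(p/n)^{1/2}$. We write $\tilde O(x)$ for a quantity bounded in absolute value by $x(\log n)^C$, with $C$ fixed. Such bounds on random quantities hold with probability tending to one.

**Conditions:**

1. $\mathcal K$ is symmetric and twice continuously differentiable, $\int\mathcal K=1$, and $\mathcal K,\mathcal K',\mathcal K''$ decay exponentially. Its transform $\widehat{\mathcal K}(\omega)=\int e^{i\omega t}\mathcal K(t)dt$ satisfies $0\le\widehat{\mathcal K}\le1$ and $\widehat{\mathcal K}(\omega)=O(|\omega|^{-3})$.
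2. $f$ is positive and decays exponentially, and $\psi$ has bounded continuous first and second derivatives.
3. $\max_iP_{ii}\le C_0s^2$ and $\|b\|_\infty=\tilde O(s)$.
4. For some $\eta>0$, $\hbar\le n^{-\eta}$ and $p\hbar\ge n^\eta$. Also $\rho_n=\hbar/\sigma_n\to\rho\in(0,\infty]$, $\delta\to0$, $1/\delta=\tilde O(1)$ and $s\log n\le r=\tilde O(s)$.

Condition 1 covers the Gaussian kernel, the cubic B-spline, and the fourth-order kernels $2\mathcal K-\mathcal K*\mathcal K$ formed from them. Condition 2 covers normal and logistic errors, and finite normal mixtures with a common variance. It implies that $|\psi(y)|\le C(1+|y|)$, and that $f$, $\sqrt f$ and their first three derivatives decay exponentially. Condition 4 implies $s=O(\hbar)$.

Write a fit as $\theta=Pg-v$, and let $\widehat v$ and $v^{(k)}$ correspond to $\widehat g$ and $g^{(k)}$. The residuals are $\varepsilon_i+u_i+\bar g$, where $u=b+v$ and $\sum u_i=0$. The common shift $\bar g$ affects neither $l$ nor $\widehat\tau$, so we drop it and regard both as functions of $v$.

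The benchmark corresponds to $\widetilde v=P\psi(\varepsilon)/\tau$, and least squares to $-P\varepsilon$. Let $v^\circ=P\varphi(\varepsilon)$ denote either vector, where $\varphi=\psi/\tau$ or $\varphi(y)=E\varepsilon_1-y$. Put $\sigma_\varphi^2=E\varphi^2(\varepsilon_1)$. Since $\sum_jP_{ij}^2=P_{ii}$ and $|P_{ij}|\le C_0s^2$, Bernstein's inequality and a variance calculation give

$$\|v^\circ\|_\infty=O_p(s\sqrt{\log n}),\qquad\|v^\circ\|^2=\sigma_\varphi^2p+O_p(\sqrt p). \tag{A.1}$$

With probability tending to one, the search set $\{v\in V:\|v+P\varepsilon\|_\infty\le r\}$ therefore contains $\widetilde v$ and lies in $B=\{v\in V:\|v\|_\infty\le2r\}$. Every subset of $B$ has an $n^{-10}$-net in the maximum norm with $\exp\{O(p\log n)\}$ points.

Let $D_v$ be the empirical distribution of the $\varepsilon_i+u_i$ minus the distribution of $\varepsilon_1$. Denote $\langle a,D\rangle=\int a\,dD$ and

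$$\|a\|_f^2=\int fa^2,\qquad\|a\|_H^2=\|a\|_2^2+\hbar^2\|a'\|_2^2,\qquad\|D\|_*=\sup_{\|a\|_H\le1}\langle a,D\rangle.$$

Note that $\|a\|_\infty\le\hbar^{-1/2}\|a\|_H$ and $|a(y)-a(z)|\le\|a'\|_2|y-z|^{1/2}$. Call $a$ *regular* if $\|a\|_2+\hbar^2\|a''\|_2=\tilde O(s)$; then also $\|a\|_H=\tilde O(s)$. Uniformity over regular functions refers to any fixed power of $\log n$ in this bound. Call $m$ a *weight* if $m,m',m''$ are uniformly $\tilde O(1)$.

Let $F=\mathcal K_\hbar*f+\delta=f+\delta+O(\hbar^2)$ and $q_v=(\mathcal K_\hbar*D_v)/F$, so that $f_\theta+\delta=F(1+q_v)$. The functions $m_1=F^{-1/2}$ and $m_2=\delta^{1/2}/F$ are weights. For large $n$,

$$f(m_1^2+m_2^2)=1-\delta^2/F^2+\tilde O(\hbar^2)\le1. \tag{A.2}$$

Put $N_1=2\mathcal K-\mathcal K*\mathcal K$ and $N_2=\mathcal K*\mathcal K$. Their transforms satisfy $0\le\widehat N_2\le\widehat N_1=M$. Define

$$\mathcal TD=\sum_{j=1}^2m_j\,\{N_{j,\hbar}*(m_jD)\},\qquad Q(v)=n\langle\mathcal TD_v,D_v\rangle.$$

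The bilinear form associated with $\mathcal T$ is symmetric and nonnegative definite.

**Lemma 1** *(i) $\sup_B\|D_v\|_*=\tilde O(s)$, both with probability at least $1-e^{-p}$ and in expectation. The density of $ED_v$ has $L^2$ norm $\tilde O(s^2)$.*

*(ii) Let $\|D\|_*=\tilde O(s)$, let $m$ be a weight, and let $N$ be $\mathcal K$, $N_1$ or $N_2$. Then $\|mD\|_*=\tilde O(s)$, the function $m(N_\hbar*D)$ is regular, and*

$$\|m(N_\hbar*D)-N_\hbar*(mD)\|_H=\tilde O(\hbar s).$$

**Proof of Lemma 1.** (i) The density of $ED_v$ is $n^{-1}\sum\{f(y-u_i)-f(y)\}$. As $\sum u_i=0$, its norm is at most $\|u\|_\infty^2\|f''\|_2$.

The norm $\|\cdot\|_*$ is a Hilbert norm in which point masses have norm at most $\hbar^{-1/2}$. Hence $E\|D_v-ED_v\|_*\le(n\hbar)^{-1/2}\le s$. Talagrand's inequality (Massart, 2000) states that a supremum $W$ of absolute centred sums of independent terms satisfies $W\le C(EW+\sigma\sqrt x+Ux)$ with probability at least $1-e^{-x}$, where $\sigma^2$ bounds the variances of the sums and $U$ bounds the terms. Here $\sigma^2=\|f\|_\infty/n$ and $U=2/(n\sqrt\hbar)$. Take $x=Cp\log n$ and a union bound over the net. The Hölder bound on $a$ extends the result to $B$. The bound in expectation follows because $\|D_v\|_*\le2\hbar^{-1/2}$ always.

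(ii) The first claim follows from $\|ma\|_H\le\tilde O(1)\|a\|_H$. The second follows from

$$\|D\|_*^2=\frac1{2\pi}\int\frac{|\widehat D(\omega)|^2}{1+\hbar^2\omega^2}d\omega$$

and $\widehat N(\omega)=O(|\omega|^{-3})$. For the third, the difference equals $\int k(y,z)\,dD(z)$, where $k(y,z)=N_\hbar(y-z)\{m(y)-m(z)\}$. For $i,j\in\{0,1\}$,

$$\hbar^{i+j}|\partial_y^i\partial_z^jk(y,z)|\le\tilde O(1)e^{-c|y-z|/\hbar}.$$

By the Riesz representation, $\langle a,D\rangle=\int(a\,d_0+\hbar a'd_1)$ for functions with $\|d_0\|_2,\|d_1\|_2\le\|D\|_*$. Young's inequality completes the proof. ∎

**Lemma 2** *Uniformly in $v,v^*\in B$,*

$$l(v)=c_n-\tfrac\tau2\|v-\widetilde v\|^2+\tfrac12Q(v)+o_p(1)(p+\|v-\widetilde v\|^2), \tag{A.3}$$

$$l(v\mid v^*)=c_n(v^*)-\tfrac\tau2\|v-\widetilde v\|^2+n\langle q_{v^*},D_v\rangle+o_p(1)(p+\|v-\widetilde v\|^2), \tag{A.4}$$

$$Q(v)/n=2\langle q_v,D_v\rangle-\|q_v\|_f^2+o_p(s^2), \tag{A.5}$$

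*where $c_n$ and $c_n(v^*)$ do not depend on $v$.*

**Proof of Lemma 2.** Let $\ell$ be a nonrandom function with $\ell'',\ell'''=\tilde O(1)$ and $\|\ell'-\psi\|_f\to0$. We claim that, uniformly on $B$,

$$\sum_i\{\ell(\varepsilon_i+b_i+v_i)-\ell(\varepsilon_i+b_i)\}=\tau\widetilde v^\top v-\tfrac\tau2\|v\|^2+o_p(1)(p+\|v\|^2). \tag{A.6}$$

Expand both terms about $\varepsilon_i$. The cubic remainder is $\tilde O(ns^3)=o(p)$. The linear term is $v^\top P\ell'(\varepsilon)$, and $E\|P(\ell'-\psi)(\varepsilon)\|^2=o(p)$ because $P\mathbf 1=0$. In the quadratic term, Hoeffding's inequality on the net lets us replace $\ell''(\varepsilon_i)$ by its mean with error $\tilde O(s^2\sqrt{np})=o(p)$. That mean is $-\int f\ell'\psi\to-\tau$, and $\|u\|^2-\|b\|^2=\|v\|^2$. This proves (A.6).

By Lemma 1, $q=q_{v^*}$ is regular, so $\|q\|_\infty=\tilde O(s^{1/2})$. Using $\|\log(1+q)-q\|_H\le C\|q\|_\infty\|q\|_H$, we get

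$$l(v\mid v^*)=\sum_i\log F(\varepsilon_i+u_i)+n\int fq-\tfrac n2\|q\|_f^2+n\langle q,D_v\rangle+\tilde O(ns^{5/2}).$$

By dominated convergence, $\ell=\log F$ satisfies the hypotheses of (A.6). This gives (A.4).

For (A.5), substitute $1/F=m_1^2$ and $f/F^2=m_1^2-m_2^2+\tilde O(\hbar^2)$ on the right side. Then move one factor $m_j$ inside each convolution by Lemma 1(ii). The result is $\langle\mathcal TD_v,D_v\rangle+\tilde O(\hbar s^2)$.

Finally let $v^*=v$. Then $\int fq_v=\langle\mathcal K_\hbar*(f/F),D_v\rangle$. The function $\mathcal K_\hbar*(f/F)$ has derivative $\delta f'/F^2+\tilde O(\hbar)$, which tends to zero in $\|\cdot\|_f$ by dominated convergence. So (A.6) applies to $\ell=\log F+\mathcal K_\hbar*(f/F)$, and (A.3) follows. ∎

For a nonrandom closed set $S\subset B$ and $\kappa>0$, define

$$\Psi(a,\kappa,S)=\max_{v\in S}\{n\langle a,D_v\rangle-\tfrac\kappa2\|v-v^\circ\|^2\}.$$

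**Lemma 3** *The following hold uniformly over regular $a$ and $\kappa=\tilde O(1)$.*

*(i) $\sup_{a,\kappa}|\Psi(a,\kappa,S)-E\Psi(a,\kappa,S)|=o_p(p)$.*

*(ii) Let $G_1,\ldots,G_n$ be independent centred stationary Gaussian processes whose covariance $R$ satisfies $R''(0)=\tilde O(1)$ and*

$$R(t)=\int f(y)a(y)a(y+t)\,dy+\tilde O(s^{5/2}),\qquad|t|\le4r. \tag{A.7}$$

*Let $\xi\sim N(0,I_n)$ be independent of them. Then*

$$E\Psi(a,\kappa,S)=E\max_{v\in S}\Big\{\sum_iG_i(v_i)-\tfrac\kappa2\|v-\sigma_\varphi P\xi\|^2\Big\}+o(p).$$

**Proof of Lemma 3.** For $|t|\le2r$, put

$$U_i(t)=a(\varepsilon_i+b_i+t)-Ea(\varepsilon_i+b_i+t)+\kappa t\varphi(\varepsilon_i),\qquad\bar U_i(t)=G_i(t)+\kappa t\sigma_\varphi\xi_i.$$

Let $\Psi_0=\max_S\{\sum U_i(v_i)-\kappa\|v\|^2/2\}$, and define $\bar\Psi_0$ in the same way from the $\bar U_i$. By Lemma 1(i), $\Psi=\Psi_0-\kappa\|v^\circ\|^2/2+\tilde O(ns^3)$.

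Let $W_i=\sup_t|U_i(t)|$ and $r_1=2r+\|b\|_\infty$. We have $\|a\|_\infty=\tilde O(s^{1/2})$ and

$$\sup_{|x|\le r_1}a(y+x)^2\le2a(y)^2+2r_1\int_{-r_1}^{r_1}a'(y+x)^2dx.$$

The right side has integral $\tilde O(s^2)$ in $y$. With Condition 2, this gives $EW_i^2e^{W_i}=\tilde O(s^2)$ and $EW_i^3=\tilde O(s^{5/2})$. Similarly, $\sup|G_i|\le|G_i(0)|+\int_{-2r}^{2r}|G_i'|$ gives $E\sup_t|\bar U_i(t)|^3=\tilde O(s^3)$.

(i) The $i$th martingale difference of $\Psi_0$ is bounded by $W_i+EW_i$. Hence $E\exp\{\lambda(\Psi_0-E\Psi_0)\}\le\exp\{\lambda^2\tilde O(p)\}$ for $|\lambda|\le1$, and

$$\Pr(|\Psi_0-E\Psi_0|>p/\log n)\le2\exp\{-p/(\log n)^C\}.$$

Since $p\hbar\ge n^\eta$, this and (A.1) prove the claim for any $\exp\{\tilde O(1/\hbar)\}$ pairs $(a,\kappa)$ with $\|a\|_H=\tilde O(s)$.

It remains to reduce to such a family. Restrict $\kappa$ to a grid of mesh $1/n$. Let $\chi$ be a smooth cutoff that equals one for $|y|\le\log^2n$ and zero for $|y|\ge2\log^2n$. Replacing $a$ by $\chi a$ has a negligible effect, by the tail condition.

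The piecewise linear interpolant $\bar a$ of $a$ with mesh $\vartheta\hbar$ satisfies $\|a-\bar a\|_H\le C\vartheta\hbar^2\|a''\|_2$. By Lemma 1(i), replacing $\chi a$ by $\chi\bar a$ changes $\Psi$ and $E\Psi$ by $\vartheta\tilde O(p)$. This is $o(p)$ when $1/\vartheta$ is a large enough power of $\log n$. The functions $\chi\bar a$ lie in a ball of a space of dimension $\tilde O(1/\hbar)$. A $1/n$-net of this ball in $\|\cdot\|_H$ has the required size.

(ii) We use Lindeberg's replacement with a soft maximum, as in Chatterjee (2005a). Subtracting $U_i(0)$ from $U_i$ and $\bar U_i(0)$ from $\bar U_i$ leaves $E\Psi_0$ and $E\bar\Psi_0$ unchanged.

For $|x|\le r_1$, the increment $a(\varepsilon_1+x)-a(\varepsilon_1)$ has mean $\tilde O(s^2)$ and covariance $\tilde O(s^2)$ with $\varphi(\varepsilon_1)$. To see this, move the shift onto $f$ or $\varphi f$ and apply the Cauchy–Schwarz inequality. Also, since $f$ is Lipschitz, (A.7) gives

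$$Ea(\varepsilon_i+b_i+t_1)a(\varepsilon_i+b_i+t_2)=R(t_2-t_1)+\tilde O(s^{5/2}).$$

So the covariance functions of $U_i-U_i(0)$ and $\bar U_i-\bar U_i(0)$ differ by $\tilde O(s^{5/2})$.

Replace $S$ by its net, which costs $o(1)$ in expectation by the Hölder bound. Replace the maximum by $x\mapsto\lambda^{-1}\log\sum_ve^{\lambda x_v}$, which costs $O(p\log n/\lambda)$. The absolute second and third partial derivatives of this function sum to at most $2\lambda$ and $6\lambda^2$. Exchanging the $n$ summands one at a time gives

$$|E\Psi_0-E\bar\Psi_0|=\tilde O(p/\lambda+\lambda ns^{5/2}+\lambda^2ns^{5/2}).$$

This is $o(p)$ for $\lambda=s^{-1/6}$. Since $E\|v^\circ\|^2=E\|\sigma_\varphi P\xi\|^2$, the claim follows. ∎

**Lemma 4** *Let $d=n^{-1/2}\|v-v^\circ\|$. Uniformly over $v\in B$ and regular $a$,*

$$|\langle a,D_v\rangle|\le s\,d\,\|a'\|_f+o_p(s^2). \tag{A.8}$$

*Consequently, uniformly on $B$,*

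$$0\le Q(v)\le(c_{\mathcal K}/\rho_n)^2\,\tau\|v-\widetilde v\|^2+o_p(p). \tag{A.9}$$

**Proof of Lemma 4.** Let $R_a(t)=\int(a\sqrt f)(y)(a\sqrt f)(y+t)\,dy$. This is a covariance function, and it satisfies (A.7) because $\sqrt f$ is bounded and Lipschitz. The corresponding processes satisfy $E\{G_i(t_1)-G_i(t_2)\}^2\le\nu^2(t_1-t_2)^2$, where

$$\nu=\|(a\sqrt f)'\|_2\le\|a'\|_f+\tilde O(s).$$

We use the Sudakov–Fernique inequality in Vitale's (2000) form; see also Chatterjee (2005b, Theorem 1.2). It states that, of two Gaussian processes with equal means, the one with smaller increment variances has the smaller expected maximum. Comparing with a linear process bounds the Gaussian expectation in Lemma 3(ii) by

$$E\max_{v\in V}\{(\nu^2+\kappa^2\sigma_\varphi^2)^{1/2}\xi^\top v-\tfrac\kappa2\|v\|^2\}-\tfrac12\kappa\sigma_\varphi^2p=\frac{p\nu^2}{2\kappa}.$$

Thus, uniformly over $\kappa$ with $\kappa,1/\kappa=\tilde O(1)$,

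$$\langle a,D_v\rangle\le\tfrac12\kappa d^2+\frac{s^2\|a'\|_f^2}{2\kappa}+o_p(s^2).$$

Both $\|a'\|_f$ and $d/s$ are $\tilde O(1)$. Take $\kappa=(\|a'\|_f+\vartheta)/(d/s+\vartheta)$, with $1/\vartheta$ a large power of $\log n$. Applying the result to $\pm a$ proves (A.8).

By (A.2), the Cauchy–Schwarz inequality and Plancherel's identity,

$$\|(\mathcal TD_v)'\|_f\le\Big[\sum_j\|\{N_{j,\hbar}*(m_jD_v)\}'\|_2^2\Big]^{1/2}+\tilde O(s)\le\frac{c_{\mathcal K}}\hbar\Big\{\frac{Q(v)}n\Big\}^{1/2}+\tilde O(s), \tag{A.10}$$

because $\omega^2\widehat N_j(\omega)^2\le c_{\mathcal K}^2\widehat N_j(\omega)$. Now (A.8), with $a=\mathcal TD_v$ and $v^\circ=\widetilde v$, gives

$$Q/n\le(c_{\mathcal K}sd/\hbar)(Q/n)^{1/2}+o_p(s^2).$$

Use $xy\le(x^2+y^2)/2$ and $s^2/\hbar^2=\tau/\rho_n^2$ to obtain (A.9). ∎

Put $\mathcal E=\tau\|\widehat v-\widetilde v\|^2/p$. The next lemma shows that below the threshold, a fit too close to the benchmark can be improved by adding one more ripple.

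**Lemma 5** *If $\rho<c_{\mathcal K}$, then $\mathcal E\ge e(\rho)/C_0-o_p(1)$.*

**Proof of Lemma 5.** Here $\hbar\asymp s$, and we take $v^\circ=\widetilde v$. Since $C_0\ge1$ and $e(\rho)<1$, we may work on the event $\mathcal E\le1$. Fix $t>0$ and $\omega_0>0$ with $M_0=M(\omega_0)>0$, and put $A=t\rho M_0^{1/2}/\omega_0$. With $\beta=(\log n)^{-1/4}$ and a large constant $C_1$, let

$$S_+=\{v\in V:\|v\|_\infty\le(1+\beta)r,\ \|v\|^2\le5p/\tau\},$$
$$S_-=\{v\in V:\|v\|_\infty\le(1-\beta)r,\ \|v\|^2\le C_1p\}.$$

By (A.1), apart from an event of vanishing probability, $\widehat v\in S_+$ and $S_-$ lies in the search set. Let $a=\mathcal TD_{\widehat v}$. This function is regular, and $\|a'\|_f\le C$ by (A.9) and (A.10).

*Step 1: choosing the ripple.* By Plancherel's identity, there is an $\omega$ within $1/\log n$ of $\omega_0$ such that the Fourier transforms of $af$, $af^2m_1^2$ and $af^2m_2^2$ at $\Omega=\omega/\hbar$ are $\tilde O(s^{3/2})$. Define

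$$z(y)=\frac{\sqrt2As}{M(\omega)}f(y)\cos\Omega y,\qquad a_1(y)=\sqrt2As\,w(y)\cos\Omega y,$$

where $w=f\{m_1^2+m_2^2\widehat N_2(\omega)/M(\omega)\}$. Then $f/F\le w\le1$, and $a_1$ is regular. We identify $z$ with the measure $z(y)dy$.

Convolution with $N_{j,\hbar}$ multiplies $\cos\Omega y$ by $\widehat N_j(\omega)$. The first two derivatives of $m_jf$ have $L^2$ norms $\tilde O(1)$. It follows that $\|\mathcal Tz-a_1\|_H=\tilde O(\hbar s)$. Hence $\langle\mathcal Tz,z\rangle=\{A^2/M_0+o(1)\}s^2$, while the choice of $\omega$ gives $\langle a,z\rangle=o(s^2)$. Nonnegativity of the quadratic form at $D_v-D_{\widehat v}-z$ now yields, uniformly on $B$,

$$\tfrac12Q(v)\ge n\langle a+a_1,D_v\rangle-\tfrac12Q(\widehat v)-\frac{pA^2}{2M_0}-o_p(p).$$

Combine this with (A.3) and $l(v)\le l(\widehat v)$ on $S_-$ to get

$$\Psi(a+a_1,\tau,S_-)\le Q(\widehat v)-\tfrac12p\mathcal E+\frac{pA^2}{2M_0}+o_p(p). \tag{A.11}$$

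Put $A_n=A\|w\|_f\to A$ and $\kappa_1=C_0A_nts^2\Omega^2$. Evaluation at $\widehat v$ gives

$$\Psi(a,\tau+\kappa_1,S_+)\ge Q(\widehat v)-\tfrac12(1+\kappa_1/\tau)p\mathcal E. \tag{A.12}$$

*Step 2: the gain from the ripple.* We claim that

$$\Psi(a+a_1,\tau,S_-)\ge\Psi(a,\tau+\kappa_1,S_+)+p\Big(Ate^{-C_0t^2/2}-\frac{t^2\rho^2}{2\omega_0^2}\Big)-o_p(p). \tag{A.13}$$

By Lemma 3(i), it suffices to prove this for expectations, uniformly over nonrandom regular $a$ with $\|a'\|_f\le C$ and $\omega$ chosen as in Step 1.

That choice makes the cross terms between $a$ and $a_1$ in (A.7) of order $\tilde O(s^{5/2})$. So $R_a(\cdot)+A_n^2s^2\cos(\Omega\,\cdot)$ satisfies (A.7) for $a+a_1$. Write $\mu=\tau^{-1/2}P\xi$. The corresponding Gaussian processes may be represented as $G_i+G_i^*$, where $G_i$ has covariance $R_a$ and

$$G_i^*(y)=A_ns\{\zeta_i\sin\Omega(y-\mu_i)+\bar\zeta_i\cos\Omega(y-\mu_i)\}.$$

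Here $\zeta,\bar\zeta\sim N(0,I_n)$, and $G,\xi,\zeta,\bar\zeta$ are independent.

Let $x=tP\zeta/(\Omega s)$. By stationarity, the processes $G_i(x_i+\cdot)$ are distributed as the $G_i$ and are independent of $(\xi,\zeta,\bar\zeta)$. Let $v^*$ maximize

$$\sum_iG_i(x_i+v_i)-\tfrac12(\tau+\kappa_1)\|v-\mu\|^2$$

over $(1-3\beta)S_+$. Then $y=v^*-\mu$ is independent of $(\zeta,\bar\zeta)$.

The expected maximum is $E\Psi(a,\tau+\kappa_1,S_+)+o(p)$. By Lemma 3(ii), only the factor $1-3\beta$ needs justification. It changes the expected penalty by $O(\beta p)$. On $S_+$, the process $\sum_i[G_i(v_i)-G_i\{(1-3\beta)v_i\}]$ has standard deviations $O(\beta\sqrt p)$, and its canonical metric is at most a constant times the Euclidean one. Dudley's (1967) entropy bound shows that its expected absolute supremum is at most

$$C\int_0^{C\beta\sqrt p}\{p\log(C\sqrt p/u)\}^{1/2}du=o(p).$$

We evaluate the Gaussian version of $\Psi(a+a_1,\tau,S_-)$ at $x+v^*$. The coordinates of $x$ are Gaussian with variance $O(s^2)$, and $\|P\zeta\|^2$ is chi-squared. So this point lies in $S_-$ except on an event whose probability is smaller than any power of $n$. On that event we use $v=0$, at a cost $o(1)$ by the Cauchy–Schwarz inequality.

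Gaussian integration by parts gives

$$E\sum_iG_i^*(x_i+v_i^*)=A_nt\sum_iP_{ii}e^{-t^2P_{ii}/(2s^2)}E\cos\Omega y_i\ \ge\ A_ntp\,e^{-C_0t^2/2}-\tfrac12\kappa_1E\|y\|^2.$$

Also, by independence,

$$\tau E\|x+y\|^2=pt^2\rho_n^2/\omega^2+\tau E\|y\|^2.$$

Together these prove (A.13).

*Step 3: conclusion.* Combine (A.11)–(A.13), and use $\kappa_1/\tau\to C_0At\omega_0^2/\rho^2$. With our choice of $A$, this gives

$$\mathcal E\ge\frac{2\rho^2}{C_0\omega_0^2}\Big(e^{-C_0t^2/2}-\frac{\rho}{\omega_0\sqrt{M_0}}\Big)-o_p(1).$$

As $t$ and $\omega_0$ were arbitrary, the lemma follows. ∎

**Proof of Theorem 1.** From $l(\widehat v)\ge l(\widetilde v)$, (A.3) and $Q\ge0$,

$$Q(\widehat v)/p\ge\mathcal E-o_p(1)(1+\mathcal E). \tag{A.14}$$

If $\rho>c_{\mathcal K}$, this and (A.9) force $\mathcal E=o_p(1)$. Part (a) then follows from (A.1).

For (b), we show that $\widehat v-\widetilde v$ is asymptotically orthogonal to $\widetilde v$, in the spirit of Hájek's (1970) convolution theorem. Let $\check v$ maximize $\sum\log f(\varepsilon_i+b_i+v_i)$ over the search set, chosen so that $\check v+P\varepsilon$ is a measurable function of $(I-P)\varepsilon$. By (A.6) with $\ell=\log f$, we have $\|\check v-\widetilde v\|^2=o_p(p)$.

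The vector $\Delta=\widehat v-\check v$ lies in $B$ and is a function of $(I-P)\varepsilon$. For fixed $|t|\le1$, the shear $\varepsilon\mapsto\varepsilon+t\Delta$ therefore preserves Lebesgue measure, and

$$E\prod_i\frac{f(\varepsilon_i+t\Delta_i)}{f(\varepsilon_i)}=1.$$

Markov's inequality and (A.6), with $b=0$, give

$$t\,\widetilde v^\top\Delta\le\tfrac12t^2\|\Delta\|^2+o_p(1)(p+\|\Delta\|^2).$$

Taking $t$ arbitrarily small and of either sign shows that $\widetilde v^\top\Delta=o_p(1)(p+\|\Delta\|^2)$. Hence

$$\Lambda(\widehat g)=\tau\|\widehat v\|^2/p=(1+\mathcal E)\{1+o_p(1)\},$$

and Lemma 5 completes the proof. ∎

**Proof of Theorem 2.** Let $\mathcal K_\hbar'$ denote the derivative of $\mathcal K_\hbar$. Put $k_v=(\mathcal K_\hbar'*D_v)/F$ and $J(v)=\int Fk_v^2=\tilde O(1)$. By dominated convergence, $\int F'^2/F\to\tau$. Also

$$\int F'k_v=-\int(F'/F)'\,(\mathcal K_\hbar*D_v)=\tilde O(s).$$

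Since $\|q_v\|_\infty=\tilde O(s^{1/2})$ and $f\le F$, it follows that, uniformly on $B$,

$$\widehat\tau(v)=\tau+J(v)+o_p(1),\qquad\|q_v'\|_f\le J(v)^{1/2}+\tilde O(s). \tag{A.15}$$

The function $a=-\hbar^2\mathcal K_\hbar'*k_v$ satisfies $\langle a,D_v\rangle=\hbar^2J(v)$. It is regular, because $\hbar\|k_v\|_2=\tilde O(s)$ and $\omega^3\widehat{\mathcal K}(\omega)$ is bounded. Young's inequality and $\sqrt{f(y)}\le\sqrt{F(z)}+C|y-z|$ give $\|a'\|_f\le CJ(v)^{1/2}+\tilde O(s)$. So (A.8) gives $\hbar^2J\le CsdJ^{1/2}+o_p(s^2)$. As $s=O(\hbar)$, for either choice of $v^\circ$,

$$J(v)\le C\|v-v^\circ\|^2/p+o_p(1). \tag{A.16}$$

If $\rho>c_{\mathcal K}$, Theorem 1(a), (A.15) and (A.16) prove the claim.

If $\rho<c_{\mathcal K}$, then $\mathcal E$ is bounded away from zero in probability. By (A.14), (A.5), (A.8) and (A.15),

$$\mathcal E\{1-o_p(1)\}\le Q(\widehat v)/p\le2\{\mathcal EJ(\widehat v)/\tau\}^{1/2}+o_p(1).$$

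Thus $J(\widehat v)\ge\{1-o_p(1)\}\tau\mathcal E/4$. Lemma 5 and (A.15) give the result. ∎

**Proof of Theorem 3.** Since $v^{(0)}=-P\varepsilon$, (A.16) with $v^\circ=-P\varepsilon$ gives $J(v^{(0)})=o_p(1)$. Suppose that $J(v^{(k-1)})=o_p(1)$. By (A.15) and (A.8) with $v^\circ=\widetilde v$,

$$n\langle q_{v^{(k-1)}},D_v\rangle=o_p(1)(p+\|v-\widetilde v\|^2)$$

uniformly on $B$. Comparing $v^{(k)}$ with $\widetilde v$ in (A.4) gives $\|v^{(k)}-\widetilde v\|^2=o_p(p)$. Then $J(v^{(k)})=o_p(1)$ by (A.16). The theorem follows by induction, together with (A.1) and (A.15). ∎

## Appendix B: Conditions and Proof of Corollary 1

Let $P_h$ be the projection onto the vectors that are linear in $X_i$ on each cell. Let $Z$ be the matrix with rows $Z_i^\top$.

**Conditions:**

1. Conditions 1 and 2 of Appendix A hold, and $\delta$ and $r$ are as in its Condition 4.
2. $g$ is twice continuously differentiable on $[0,1]$.
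3. The $Z_i$ are nonrandom and bounded, and the smallest eigenvalue of $n^{-1}Z^\top(I-P_h)Z$ is bounded away from zero.
4. $1/h$ is an integer, $h\asymp n^{-\alpha}$ with $1/5\le\alpha<1$, and $n^\eta h\le\hbar\le n^{-\eta}$ for some $\eta>0$.

**Proof of Corollary 1.** The matrix $P_h$ is block diagonal, with blocks of size $O(nh)$ and entries $O\{1/(nh)\}$. Hence $(I-P_h)Z$ has bounded entries. By Condition 3, the projection $P_Z$ onto its column space has entries $O(1/n)$.

The projection onto $V\oplus\mathbb R\mathbf 1$ is $P_h+P_Z$. It has diagonal entries $O(p/n)$ and bounded absolute row sums. Since $g$ is uniformly within $O(h^2)$ of a piecewise linear function, $\|b\|_\infty=O(h^2)=O(s)$.

Conditions 3 and 4 of Appendix A therefore hold, with $\rho_n^2=n\tau\hbar^2/p\to L/2$, and Theorems 1–3 apply. ∎
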